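# Outsourced Memory and Certified Claims for an Exact Characterization of Optimal Values in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal solvers for *decentralized partially observable Markov decision processes (Dec-POMDPs)* are judged by the horizon they can reach on a fixed model. The known hardness results do not address this setting, because they enlarge the model together with the horizon. This article determines exactly which optimal values a fixed model can have. We prove that $v_0=0,v_1,v_2,\ldots$ is the sequence of optimal values of a Dec-POMDP with rational parameters if and only if its increments are bounded, $D^hv_h$ is an integer for some fixed integer $D\ge2$, and lower bounds on $v_h$ can be verified in nondeterministic time $2^{O(h)}$. Two agents always suffice. The proof rests on two techniques. First, *outsourced memory* lets a finite environment keep unbounded tapes in the agents' histories. Second, *certified claims* let it check a nondeterministic exponential-time statement within a linear number of stages. We also obtain a single Dec-POMDP on which, under an exponential-time hypothesis, optimal planning takes time $2^{2^{\Omega(h)}}$, matching brute-force search. Finally, we show unconditionally that there is a model on which every subexponential heuristic and every subexponential lossy incremental clustering has error $\Omega(h)$ for infinitely many horizons.

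## 1. Introduction

Teams of agents often have to act on private, noisy information without being able to share it. The Dec-POMDP is the standard model for planning in such settings. Its generality is costly: the number of joint policies is doubly exponential in the horizon $h$. Finding an optimal one is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), and so is finding a near-optimal one (Rabinovich, Goldman, & Rosenschein, 2003).

Optimal solvers have nevertheless advanced considerably. Oliehoek, Spaan, Amato, and Whiteson (2013) combined heuristic search with lossless clustering of histories and solved one benchmark at horizon 900, although others remained out of reach at horizon 7. They concluded that many problems scale far better than the worst case suggests. To go further, they proposed lossy clustering and singled out tight heuristics for long horizons as the most important goal. Later solvers measure progress in the same way: the model is fixed and the horizon grows (Dibangoye, Amato, Buffet, & Charpillet, 2016; Koops, Junges, & Jansen, 2024).

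The complexity results leave open how far this program can go, for two reasons.

First, they concern families of growing models. The reduction of Bernstein et al. writes each instance into a model with more states than stages. It is therefore compatible with every *fixed* Dec-POMDP being easy. For a single agent this is what happens: POMDPs are PSPACE-hard (Papadimitriou & Tsitsiklis, 1987), yet the value of a fixed POMDP can be approximated in time polynomial in $h$.

Second, a fixed model is a small object. It has finitely many states, follows the same rules at every stage, and does not know the horizon. One might expect its optimal values to obey some law, such as a recurrence or eventual periodicity, that a solver could discover and exploit.

We show that there is no such law. The only constraints on optimal values are three that follow immediately from brute-force search.

### 1.1 Contributions

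The contributions of this article are:

1. We characterize the sequences of optimal values of Dec-POMDPs (Theorem 5). They are exactly the sequences with bounded increments, denominators dividing $D^h$ for some $D$, and lower bounds verifiable in nondeterministic time $2^{O(h)}$. Each is realized by a two-agent model, without error and at every horizon.

2. We develop two techniques for the proof: outsourced memory (Theorem 3) and certified claims (Theorem 4).

3. We construct one model on which, under a complexity hypothesis, both optimal planning and the computation of tight heuristics take doubly exponential time (Theorem 6). This is optimal up to the constant in the top exponent.

4. We construct a universal model. The optimal value of any Dec-POMDP at horizon $h$ can be read from its optimal value at a horizon $O(h)$ (Theorem 7).

5. We prove unconditional exponential lower bounds for heuristics and lossy clustering on a fixed model, even when an error linear in $h$ is allowed (Theorem 8).

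### 1.2 Organization

Section 2 gives definitions and the two published theorems that we use. Section 3 introduces outsourced memory, and Section 4 introduces certified claims. Section 5 proves the characterization and the lower bounds. Sections 6 and 7 discuss related and future work, and Section 8 concludes. Two machine constructions are deferred to the appendix.

## 2. Background

### 2.1 Dec-POMDPs and Their Values

Since we vary the horizon, we do not treat it as part of the model.

**Definition 1.** A *Dec-POMDP* $M$ consists of

- finitely many agents, each with a finite set of actions and a finite set of observations;
- a finite set of states with an initial distribution;
- transition probabilities $\Pr(s'\mid s,\boldsymbol a)$ and observation probabilities $\Pr(\boldsymbol o\mid\boldsymbol a,s')$, where $\boldsymbol a$ is a joint action and $\boldsymbol o$ a joint observation;
- a reward function $R(s,\boldsymbol a)$.

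All probabilities and rewards are rational.

A policy $\pi_i$ maps the observation histories of agent $i$ to its actions. Deterministic policies suffice for optimality, so we consider only those. A *past joint policy* specifies the actions for an initial segment of the stages.

**Definition 2.** The value of a joint policy $\boldsymbol\pi$ and the optimal value are

$$V_h(\boldsymbol\pi)=\mathbf E\Big[\sum_{t=0}^{h-1}R(s^t,\boldsymbol a^t)\Big],\qquad V_h^*(M)=\max_{\boldsymbol\pi}V_h(\boldsymbol\pi). \tag{2.1}$$

The *value sequence* of $M$ is $(V_h^*(M))_{h\ge0}$.

We describe models as finite-state environments. In each stage the environment reads the joint action, makes random choices, pays a reward, and sends observations. To match Definition 1, include the last joint observation in the state and let $R$ be the expected payment.

### 2.2 Complexity Tools

The class $\mathrm{NE}$ consists of the languages accepted in nondeterministic time $2^{O(n)}$. Our main tool is a probabilistically checkable proof of proximity with a fast verifier. Such a verifier reads an *explicit input* $\xi$ in full, but reads only a few bits of an *implicit input* $\eta$ and of a proof.

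**Theorem 1** (Mie, 2009). *Let $\mathcal L$ be a language of pairs $(\xi,\eta)$ in $\mathrm{NTIME}(T)$, with $T$ nondecreasing, and abbreviate $T=T(|\xi|+|\eta|)$. There is a verifier that receives $\xi$ and $|\eta|$, tosses $O(\log T)$ coins, and runs in time $\mathrm{poly}(|\xi|,\log|\eta|,\log T)$. It nonadaptively reads a constant number of bits from the concatenation of $\eta$ and a proof of length $\mathrm{poly}(T)$. Moreover:*

- *If $(\xi,\eta)\in\mathcal L$, some proof is accepted with probability 1.*
- *If $\eta$ differs in more than a quarter of its positions from every $\eta'$ of the same length with $(\xi,\eta')\in\mathcal L$, every proof is accepted with probability at most $1/4$. This includes the case that no such $\eta'$ exists.*

We call the positions that the verifier reads *addresses*. Fixing $\eta$ to be a single known bit gives an ordinary probabilistically checkable proof. For a language in NE, its verifier runs in polynomial time and uses $O(n)$ coins and addresses of $O(n)$ bits.

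In Section 5.4 we also use the nondeterministic time hierarchy.

**Theorem 2** (Žák, 1983). *If $T_1,T_2$ are time-constructible and $T_1(n+1)=o(T_2(n))$, then $\mathrm{NTIME}(T_2)\setminus\mathrm{NTIME}(T_1)$ contains a unary language.*

## 3. Outsourced Memory

A fixed environment has finite memory, but the agents remember everything they observe. In this section we show how the environment can use their memory as its own. The agents plan together, so the construction must withstand joint attempts to alter what is stored.

### 3.1 Auditors

We first define the kind of environment that we wish to simulate.

**Definition 3.** An *auditor* is a multitape Turing machine, with initially blank tapes, that interacts with agent 1 only. In each stage it

1. reads a *message* that agent 1 chooses from a finite set;
2. draws $B$ fair *coins*, which agent 1 observes at the end of the stage, and a uniform private symbol from a finite set, which nobody observes;
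3. makes $N$ steps and pays a rational reward in $[-C,C]$ determined by its control state.

Here $B$, $N$ and $C$ are constants. A *strategy* chooses messages based on past coins and on independent private randomness. A deterministic strategy is *steady* if the auditor's head movements under it do not depend on the random draws.

**Lemma 1** (Stack form). *Every auditor can be implemented by a finite control and finitely many stacks over a finite field $\mathbb F$ with $|\mathbb F|\ge16$, as follows. At the start of each stage, each stack undergoes one operation: push, pop or idle. The operation and any pushed symbol are determined by the control state, and an empty stack is never popped. Under a steady strategy, the sequence of operations, apart from the symbols, is fixed in advance.*

*Proof.* See appendix. □

### 3.2 Sealed Stacks

We now remove the stacks. For each stack, the environment retains only a *seal* in $\mathbb F^4$, initially zero. A stack symbol together with a seal forms a *record* in $\mathbb F^5$. We identify $z\in\mathbb F^5$ with the polynomial of degree at most 4 that has these coefficients, and write $z(k)$ for its value at $k$.

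For each stack, the action of agent $i\in\{1,2\}$ contains a *declared* operation and a *returned* vector $y_i\in\mathbb F^5$. The action of agent 1 also contains its message. In each stage, the environment treats each stack as follows.

1. If either declaration differs from the auditor's operation, it enters a *trap*.
2. If the operation pushes $\sigma$, it sets $z=(\sigma,\text{current seal})$. Otherwise it sets $z=0$.
3. It draws uniform *keys* $k_1,k_2\in\mathbb F$ and a uniform $z_1\in\mathbb F^5$, and sets $z_2=z-z_1$. Agent $i$ observes its *share* $z_i$.
4. On a push, the new seal is $(k_1,z_1(k_1),k_2,z_2(k_2))$.
5. On a pop, let $(k_1',g_1,k_2',g_2)$ be the current seal. If $y_i(k_i')\neq g_i$ for some $i$, it enters the trap. Otherwise it reads the popped symbol and the new seal from $y_1+y_2$.

The auditor's control then carries out the rest of the stage. The trap pays $-3C$ in the stage in which it is entered and in all later stages, and sends uniformly random observations. This defines a finite two-agent Dec-POMDP, the *outsourced auditor*.

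The agents declare the operations instead of being told them, and this is essential. Agent 1 influences the operations through its messages. If they were announced, it could use their timing to send its shares to agent 2, who would then learn the keys.

### 3.3 Theoretical Guarantees

The observations of agent 1 are independent and uniform under every joint policy. A policy $\pi_1$ therefore defines a strategy against the original auditor, with the shares serving as private randomness. Let $U_h(\pi_1)$ be the expected reward of that strategy over $h$ stages.

**Theorem 3** (Lossless outsourcing). *In the outsourced auditor:*

*(a) $V_h(\pi_1,\pi_2)\le U_h(\pi_1)$ for every joint policy and every $h$.*

*(b) Every steady strategy is followed by a joint policy for which equality holds for every $h$.*

*Proof.* We compare the real process with an *ideal* process that uses the same policies and random draws. The ideal process creates records, shares and seals in the same way, but it also keeps the records on true stacks. It ignores declarations and returned vectors, pops the true record, and never enters the trap. Its expected reward is $U_h(\pi_1)$. All times and events below are defined in the ideal process.

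Given everything before stage $t$, the coins, the keys and the shares of agent $i$ in stage $t$ are jointly uniform. For $i=2$ this holds because $z$ is determined at the start of the stage and $z_1$ is fresh. Hence, for each $i$ separately, the entire observation sequence of agent $i$ is independent of the sequence of all keys.

For each agent and each stack, define a *ledger*. When the agent declares a push, we place its share from that stage on top of the ledger. When it declares a pop, we remove the top entry. For $i=1,2$, let $\tau_i$ be the first stage in which agent $i$ declares a pop while the ledger is empty or the returned vector differs from the top entry. Let $\tau_0$ be the first stage in which some declaration differs from the auditor's operation. Put $\tau=\min(\tau_0,\tau_1,\tau_2)$.

Before stage $\tau$, the two processes coincide. Indeed, by induction the ledgers hold the shares of the true records, and the seal of each nonempty stack is the one created when its top record was pushed. So every pop passes the test and restores the true record.

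If $\tau_i$ is finite, consider the first stack on which agent $i$ errs in that stage. Let $F_i$ be the event that its ledger is nonempty and $y_i(k)=z_i(k)$. Here $z_i$ is the top entry, and $k$ is the key $k_i$ drawn for this stack in the stage in which $z_i$ was issued. The time $\tau_i$, the stack, the stage of issue and the nonzero polynomial $y_i-z_i$ are all functions of the observations of agent $i$. Given these observations, $k$ is uniform. Thus $F_i$ has conditional probability at most $4/|\mathbb F|\le1/4$.

If $\tau=\tau_0$, the real process enters the trap in stage $\tau$. If $\tau=\tau_i<\tau_0$, it does so unless $F_i$ occurs. Consequently, for every $t$,

$$\Pr(\tau\le t,\ \text{no trap in stage }\tau)\le\sum_{i=1}^2\tfrac14\Pr(\tau_i\le t)\le\tfrac12\Pr(\tau\le t). \tag{3.1}$$

On the event $\tau>t$, both processes pay the same reward in stage $t$. Conditional on $\tau\le t$, the real process pays at most $\frac12C-\frac12\cdot3C=-C$ in expectation, whereas the ideal process pays at least $-C$. Summing over $t<h$ proves (a).

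For (b), both agents know the sequence of operations in advance by Lemma 1. They declare it and always return the top entries of their ledgers. Then $\tau=\infty$. □

## 4. Certified Claims

An auditor makes only $O(h)$ steps in $h$ stages. In this section we extend its reach to NE. Agent 1 will state how it wants to be paid, and the environment will check that this request belongs to a given language in NE.

### 4.1 Claims and Payments

**Definition 4.** Fix an integer $G\ge2$. A *claim* of length $\ell\geq 1$ is a string $x=x_1\cdots x_\ell$ with

$$x_j=(p_j,f_j,e_j)\in\{0,\ldots,G-1\}^2\times\{0,1\}.$$

Its *payment* up to horizon $h$ is

$$P_h(x)=\sum_{1\le j\le\min(\ell,\,h-6\ell)}\big(p_j+f_jG^{-j}\big). \tag{4.1}$$

Thus the $j$-th term falls due in stage $6\ell+j-1$.

Agent 1 produces a claim during the first stages of the process. It chooses $p_j$ and $f_j$ in stage $j-1$. The bit $e_j$ is the first coin of the preceding stage, with $e_1=0$. The agent ends the claim by setting a *marker* bit in stage $\ell-1$. The bits $e_j$ are needed only in Section 5.2.

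**Theorem 4** (Certified claims). *For every language $L\in\mathrm{NE}$ of claims, there are a two-agent Dec-POMDP $M_L$ and a constant $\ell_0$ with the following properties. Agent 1 receives independent uniform observations and produces a claim $x$ as described above. Moreover:*

*(a) For every joint policy and every $h$,*

$$V_h(\boldsymbol\pi)\le\mathbf E\big[\mathbf 1\{x\in L\}\,P_h(x)\big], \tag{4.2}$$

*where a claim that is never ended contributes zero.*

*(b) Let $\ell\ge\ell_0$. Suppose a rule chooses each $(p_j,f_j)$ from $e_1,\ldots,e_j$ and always yields a claim of length $\ell$ in $L$. Then some joint policy follows this rule and has $V_h(\boldsymbol\pi)=\mathbf E[P_h(x)]$ for every $h$.*

The rest of this section proves the theorem. The main difficulty is time. The verifier for $L$ takes $\mathrm{poly}(\ell)$ steps, and the auditor has only $O(\ell)$. We therefore let agent 1 run that verifier, and we check its transcript with a second, much faster one.

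### 4.2 Checking a Transcript in Linear Time

Let the *outer verifier* be the ordinary verifier for $L$ from Section 2.2, and let $q$ be its number of queries. Choose $B$ such that, on claims of length $\ell$, its coins and each of its addresses fit in $B\ell$ bits. Throughout, unused coins are ignored and addresses are padded with leading zeros.

A *transcript* is a tuple

$$w=(x,\ r,\ \alpha_1,\ldots,\alpha_q,\ a_1,\ldots,a_q)$$

consisting of a claim, $B\ell$ coins, $q$ addresses and $q$ answer bits. We write it as a binary string whose length $m=\Theta(\ell)$ depends only on $\ell$. It is *good* if the outer verifier, on input $x$ with coins $r$, queries exactly these addresses and accepts these answers. This can be decided in polynomial time.

We encode transcripts with a code whose positions have short names and whose individual bits can be computed in linear time. For $u\in\{0,1\}^b$, *folding* a string with $u$ means padding it with zeros to a multiple of $b$, cutting it into blocks of length $b$, and replacing each block by its inner product with $u$ modulo 2. If $m\le b^d$, then $d$ successive folds reduce $w$ to one bit.

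**Definition 5.** Let $m\le b^d$. A *seed* consists of $2^d$ lists, each of $d$ vectors in $\{0,1\}^b$. The string $\mathrm{Enc}_{b,d}(w)$ has one position for each seed. Its bit at that position is the sum modulo 2 of the $2^d$ bits obtained by folding $w$ with each list.

Seeds have $\Lambda=2^ddb$ bits, so the encoding has length $2^\Lambda\ge m$.

**Lemma 2** (Distance). *The encodings of distinct strings of length $m$ differ in more than $2/5$ of their positions.*

*Proof.* The code is linear, so it suffices to bound the weight of the encoding of a nonzero string. A random fold keeps a nonzero string nonzero with probability at least $1/2$, and with probability exactly $1/2$ if there is one block. A random list therefore yields 1 with a probability $\mu\in[2^{-d},1/2]$. The sum over $2^d$ independent lists is 1 with probability

$$\tfrac12\big(1-(1-2\mu)^{2^d}\big)\ge\tfrac12\big(1-\exp(-2)\big)>\tfrac25.\qquad\square$$

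Consider the language of pairs

$$\big\{\big((m,b,d),\ \mathrm{Enc}_{b,d}(w)\big):\ m\le b^d,\ w\in\{0,1\}^m\text{ is good}\big\}, \tag{4.3}$$

where the positive integers $m,b,d$ are written in binary. It is in NP: check the lengths, guess $w$, and recompute the encoding. Theorem 1 provides a verifier for it, which we call the *inner verifier*. It makes a constant number $q'$ of queries and runs in time $O(\Lambda^c)$ for some integer $c\ge1$.

Because (4.3) is a single language covering all $d$, the exponent $c$ does not depend on $d$. We may therefore now fix

$$d=4c,\qquad b=\lceil m^{1/d}\rceil,$$

and write $\mathrm{Enc}$ for the resulting code. The inner verifier then runs in time $O(\ell^{1/4})$. Choose $\ell_0$ such that, for $\ell\ge\ell_0$, both $\Lambda$ and this time bound are at most $B\ell$. Its coins and addresses then fit in $B\ell$ bits.

**Lemma 3** (Linear-time check). *There is a deterministic multitape Turing machine that receives a transcript $w$ with $\ell\ge\ell_0$, coins $\rho\in\{0,1\}^{B\ell}$, addresses $\beta_1,\ldots,\beta_{q'}\in\{0,1\}^{B\ell}$ and bits $a'_1,\ldots,a'_{q'}$, and checks that*

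1. *the inner verifier, with explicit input $(m,b,d)$ and coins $\rho$, queries exactly these addresses and accepts these bits;*
2. *whenever $\beta_k$ lies in the implicit input, $a'_k$ is the corresponding bit of $\mathrm{Enc}(w)$.*

*It makes $O(\ell)$ steps, and its head movements depend only on $\ell$.*

*Proof.* See appendix. □

### 4.3 The Model

The process has seven phases of $\ell$ stages each, where $\ell$ is the length of the claim. Phase $k$ consists of stages $k\ell,\ldots,(k+1)\ell-1$.

| Phase | What happens |
|---|---|
| 0 | Agent 1 produces the claim $x$. |
| 1 | The coins drawn in this phase form $r$. |
| 2 | Agent 1 writes $\alpha_1,\ldots,\alpha_q$ and $a_1,\ldots,a_q$, which completes $w$. |
| 3 | The coins drawn in this phase form $\rho$. |
| 4 | Agent 1 writes $\beta_1,\ldots,\beta_{q'}$ and $a'_1,\ldots,a'_{q'}$. |
| 5 | The check of Lemma 3 is run. |
| 6 | The claim is paid. |

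Addresses are written in parallel, $B$ bits of each per stage. The answer bits are written in the last stage of the phase. Messages therefore come from a finite set. Agent 1 is *punctual* if, during phases 0 to 4, it sets the marker exactly in the last stage of each phase.

Put $\bar q=\max(q,q')$ and $C=12G\bar q$. The initial state selects one of three *branches*, each with probability $1/3$.

**The audit branch** is the outsourced version of the following auditor. It learns $\ell$ from the first marker and keeps time by moving a head back and forth over $\ell$ cells. It records phases 0 to 4 on its tapes. In phase 5 it rewinds them, runs the check of Lemma 3, and returns to the start of $x$. We choose the number $N$ of steps per stage large enough for this to finish within the phase.

The auditor *accepts* if $\ell\ge\ell_0$, agent 1 was punctual, and the check succeeds. It pays nothing before stage $6\ell$. From then on:

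- If it does not accept, it pays $-C$ in every stage.
- If it accepts, it starts phase 6 with a flag raised. In stage $6\ell+j-1$, for $1\le j\le\ell$, a raised flag first stays raised with probability $1/G$. The auditor then pays $3(p_j+f_j)$ if the flag is still raised, and $3p_j$ otherwise. After phase 6 it pays nothing.

An accepted claim thus earns $3P_h(x)$ in expectation, and no single payment exceeds $6G$.

**The outer branch** picks a secret uniform index $k\le q$. It shows agent 2 the claim during phase 0 and the address $\alpha_k$ during phase 2, as they are produced. It remembers $a_k$ and compares it with a *reply* bit in the next action of agent 2. If they differ, it pays $-C$ in every stage from then on. It pays nothing otherwise.

**The inner branch** picks a secret uniform index $k\le q'$. It shows agent 2 all of $w$ during phases 0 to 2 and the address $\beta_k$ during phase 4. It compares $a'_k$ with the next reply of agent 2 and pays in the same way.

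The last two branches track the phases by counting markers, so they need only finitely many states. Both send agent 1 uniform coins and uniform dummy shares. Agent 2 observes which branch was selected, but not the index $k$. This completes the description of $M_L$.

The branches keep two tasks apart. Information passes from agent 1 to agent 2 only when nothing is outsourced, so the agents cannot pool their shares. Yet agent 1 cannot tell the branches apart, so its messages must pass all three.

### 4.4 Theoretical Guarantees

*Proof of Theorem 4.* We begin with (b). The agents agree on a correct outer proof for each $x\in L$, and on a correct inner proof for $\mathrm{Enc}(w)$ for each good $w$. Agent 1 follows the rule and is punctual. It writes the addresses that the verifiers query and the true bits at those addresses. Its transcript is always good, and the auditor always accepts.

This strategy is steady because $\ell$ is fixed. By Theorem 3(b), the agents obtain $3\,\mathbf E[P_h(x)]$ in the audit branch. In stage 0, before it has learned the branch, agent 2 acts as in that branch. In the other branches it has seen $x$ or $w$, respectively, so it can give the true bit at the address it is shown. These branches pay nothing. Averaging over the branches gives (b).

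For (a), fix a joint policy. By Theorem 3(a), replacing the audit branch with the original auditor does not decrease the value, so we make this replacement. The observation sequence of agent 1 is independent of the branch and the secret index. We may thus draw that sequence first. It determines all messages and coins.

Condition on the observations that agent 1 has received when it ends its claim. This fixes $x$ and $\ell$. If the claim is never ended, nothing is paid. If $x\in L$, the expected reward is at most $P_h(x)$, because the only positive rewards are those for an accepted claim in the audit branch. It remains to show that the expected reward is at most zero if $x\notin L$.

Let $\psi(\alpha)$ be the reply of agent 2 in the outer branch after it has been shown $x$ and $\alpha$ on schedule. Let $\psi_w(\beta)$ be its reply in the inner branch after it has been shown $w$ and $\beta$ on schedule. These functions are determined by its policy and do not depend on the secret index. Say that agent 1 *escapes* if the auditor accepts, $a_k=\psi(\alpha_k)$ for all $k\le q$, and $a'_k=\psi_w(\beta_k)$ for all $k\le q'$. There are two ways to escape.

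- *The transcript is good.* Then the outer verifier, with coins $r$, accepts the proof $\psi$ for $x\notin L$. Since $r$ is uniform and $\psi$ is fixed, this has probability at most $1/4$.

- *The transcript is not good.* By the two conditions of Lemma 3, the inner verifier, with coins $\rho$, accepts the implicit input $\mathrm{Enc}(w)$ together with the proof that $\psi_w$ defines on the remaining addresses. By Lemma 2, $\mathrm{Enc}(w)$ differs from the encoding of every good transcript of length $m$ in more than a quarter of its positions. Since $\rho$ is uniform given $w$, this also has probability at most $1/4$.

So agent 1 fails to escape with probability at least $1/2$. When it fails, either the auditor rejects, or it was punctual and one of its answers differs from the corresponding reply. In both cases, with probability at least $1/(3\bar q)$ the selected branch and index pay $-C$ in every stage from $6\ell$ on. The expected reward in each such stage is therefore at most

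$$\frac13\cdot6G-\frac12\cdot\frac{C}{3\bar q}=0 .$$

No earlier reward is positive, which proves (4.2). □

During phase 0, the joint policy in (b) only writes the claim and serves the auditor's stacks. This past joint policy can be tabulated in time $2^{O(\ell)}$ from a table of the rule, whether or not the claims lie in $L$.

## 5. Scaling with the Horizon

We now characterize value sequences and derive the lower bounds.

### 5.1 The Characterization

**Definition 6.** A sequence $v_0=0,v_1,v_2,\ldots$ is *certifiable* if

- (C1) the increments $|v_{h+1}-v_h|$ are bounded;
- (C2) there is an integer $D\ge2$ such that $D^hv_h$ is an integer for every $h$;
- (C3) the language $\{(1^h,\lambda):\lambda\in\mathbb Q,\ \lambda\le v_h\}$ is in NE, with numerator and denominator written in binary.

**Theorem 5** (Characterization). *A sequence is the value sequence of a Dec-POMDP if and only if it is certifiable. Every certifiable sequence is the value sequence of a Dec-POMDP with two agents.*

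*Proof.* Consider the value sequence of any model. Adding a stage changes the value of each joint policy by at most $\max|R|$, which gives (C1). The expected reward in stage $t<h$ is a sum of products of $2t+2\le2h$ model parameters, so (C2) holds with $D$ the square of a common denominator. For (C3), guess a joint policy, which has $2^{O(h)}$ entries, and evaluate it exactly.

Conversely, let $v$ be certifiable, with increments bounded by an integer $K\ge1$. The sequence

$$u_h=\frac{v_h+3Kh}{2K}$$

is certifiable and has increments in $[1,2]$. It suffices to realize $u$, since replacing every reward $R$ with $2KR-3K$ then realizes $v$.

Let $D$ satisfy (C2) for $u$. Put $G=D^{14}$ and

$$L=\{x:\ P_h(x)\le u_h\text{ for all }h\le7|x|\}. \tag{5.1}$$

Membership of a claim of length $\ell$ is a conjunction of $O(\ell)$ instances of (C3), each of length $O(\ell)$. Hence $L\in\mathrm{NE}$. Payments stop at horizon $7\ell$ and $u$ is increasing, so a claim in $L$ satisfies $P_h(x)\le u_h$ for every $h$. As $u_h\ge0$, Theorem 4(a) gives

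$$V_h^*(M_L)\le u_h\quad\text{for every }h.$$

For the reverse inequality, let $h\ge h_0=7\max(12,\ell_0)$. Put $\ell=\lceil h/7\rceil$ and $J=h-6\ell$. Then $\ell/2\le\ell-6\le J\le\ell$, so $h\le14J$ and $u_h\le28J$. Since $D^h$ divides $G^J$, the fractional part of $u_h$ has an expansion

$$\phi=u_h-\lfloor u_h\rfloor=\sum_{j=1}^Jf_jG^{-j},\qquad f_j\in\{0,\ldots,G-1\}.$$

Distribute $\lfloor u_h\rfloor$ over $p_J,p_{J-1},\ldots,p_1$, in that order, giving each as much as possible up to $28<G$. Set $p_j=f_j=0$ for $j>J$. Whatever the bits $e_j$ are, the resulting claim has $P_h(x)=u_h$.

We check that $x\in L$. For $h'\le6\ell$ the payment is zero, and for $h'\ge h$ it is $u_h\le u_{h'}$. For $6\ell<h'<h$,

$$P_{h'}(x)\le\phi+\max\big(0,\lfloor u_h\rfloor-28(h-h')\big)=\max\big(\phi,\ u_h-28(h-h')\big)\le u_{h'},$$

because $u_{h'}\ge1$ and $u_{h'}\ge u_h-2(h-h')$. Theorem 4(b) now gives $V_h^*(M_L)=u_h$ for all $h\ge h_0$.

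To handle short horizons, give agent 1 one more action. In stage 0 it starts a deterministic chain that pays $u_{t+1}-u_t$ in each stage $t<h_0$ and nothing afterwards. In later stages it duplicates an existing action. The first action is chosen without any observation, so the new optimal value is

$$\max\big(V_h^*(M_L),\,u_{\min(h,h_0)}\big)=u_h.\qquad\square$$

*Example 1.* There is a two-agent Dec-POMDP whose optimal value at every horizon $h$ is the number of primes up to $h$. There is another whose optimal value at every $h\ge1$ is the $h$-th decimal digit of $\sqrt2$.

**Corollary 1.** *Every Dec-POMDP has the same value sequence as one with two agents. The pointwise minimum of two value sequences is a value sequence.*

*Proof.* The first statement combines the two directions of Theorem 5. For the second, minima preserve (C1) and (C2), and NE is closed under intersection. □

### 5.2 Optimal Planning

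Brute-force search solves a fixed model in time $2^{2^{O(h)}}$. If $\mathrm P=\mathrm{NP}$, time $2^{O(h)}$ suffices, so a matching lower bound needs an assumption. We use the analogue for NE of the assumption that satisfiability requires time $2^{n^{\epsilon}}$.

**Hypothesis 1.** *For some $\epsilon>0$, some language in NE cannot be decided in deterministic time $O(2^{2^{\epsilon n}})$.*

Heuristic search assigns to each past joint policy an *admissible* value, that is, an upper bound on the value of its best completion (Szer, Charpillet, & Zilberstein, 2005). The next theorem covers such heuristics as well as planning.

**Theorem 6** (One hard model). *There is a two-agent Dec-POMDP $M_1$ such that, under Hypothesis 1, for some $\delta>0$ neither of the following can be computed in time $O(2^{2^{\delta h}})$:*

*(a) an optimal joint policy for a given horizon $h$;*

*(b) for a given $h$ and past joint policy, an admissible value that overestimates by less than $h/7$.*

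*Proof.* Let $A$ be the set of binary encodings of triples $(\mathcal N,y,1^s)$ such that the nondeterministic machine $\mathcal N$ accepts $y$ within $2^s$ steps. This set is in NE. Every language in NE reduces to it in polynomial time with linear growth in length. It therefore suffices to decide $A$ on inputs of length $n$, for large $n$, with one call at a horizon $O(n)$ and $2^{O(n)}$ additional work.

Take $G=4$ and $M_1=M_L$, where $L$ contains two kinds of claims of each length $\ell$.

- *First kind.* All $f_j=0$ and $p_1=\cdots=p_{\ell-1}=2$. Either $p_\ell=2$, or $p_\ell=3$ and $e_2\cdots e_\ell\in A$.
- *Second kind.* All $p_j=1$, and $f_1\cdots f_\ell$ is a binary string in $A$.

For (a), let $\ell=n+1$ and $h=7\ell$. Let $z\in\{0,1\}^n$ list the first coin of each of the stages $0,\ldots,n-1$. A claim in $L$ shorter than $\ell$ pays at most $2\ell-1$. A longer one is paid for at most $\ell-6$ stages, at most 2 in each. One of length $\ell$ and of the second kind pays less than $\ell+1$. Hence

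$$\mathbf 1\{x\in L\}\,P_h(x)\le2\ell+\mathbf 1\{z\in A\},$$

with equality only if $x$ has length $\ell$ and $p_\ell=2+\mathbf 1\{z\in A\}$.

By Theorem 4(b), some joint policy attains the expectation of the right-hand side. By Theorem 4(a), every optimal joint policy must then achieve equality with probability 1. Every observation history of agent 1 has positive probability. Thus, at any history with coin string $z$, its optimal action in stage $\ell-1$ shows whether $z\in A$.

For (b), given $z\in\{0,1\}^n$, tabulate the past joint policy that writes and ends the claim with all $p_j=1$ and $f_1\cdots f_n=z$, as described at the end of Section 4.4. Let $h=7n$. By Theorem 4, its best completion has value at least $h/7$ if $z\in A$, and at most 0 otherwise. So the admissible value is at least $h/7$ exactly when $z\in A$. □

### 5.3 A Universal Model

One model is at least as hard to evaluate as all others, up to a constant factor in the horizon.

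**Theorem 7** (Universality). *There is a two-agent Dec-POMDP $M_2$ with the following property. For every Dec-POMDP $M$, with any number of agents, there is a constant $\nu$ such that $V_h^*(M)$ can be computed in time polynomial in $h$ from $V_H^*(M_2)$, where $H=2^\nu(2h+1)$.*

*Proof.* Let $\mathcal N_0,\mathcal N_1,\ldots$ be a standard enumeration of nondeterministic machines in which each occurs infinitely often. Every $H\ge1$ can be written uniquely as $2^\nu(2h+1)$. Let $k_H$ be the largest integer $k\in[0,2^H)$ such that $k=0$ or $\mathcal N_\nu$ accepts $(1^h,k)$ within $2^H$ steps. Put $v_0=0$ and $v_H=2^{-H}k_H$.

Conditions (C1) and (C2) are immediate. Condition (C3) holds because one can guess $k$ and an accepting computation. Let $M_2$ realize $v$.

Now let $M$ have rewards bounded in absolute value by an integer $K$, and let $D$ satisfy (C2) for its value sequence. The number $k^*=D^h(V_h^*(M)+Kh)$ is a nonnegative integer with $O(h)$ bits. By (C3), some nondeterministic machine accepts $(1^h,k)$ exactly when $k\le k^*$. It runs in time $2^{O(h+1)}$ if it first rejects overlong $k$. For a sufficiently large index $\nu$ of this machine, both its running time and $k^*$ are below $2^H$ for all $h$. Then $2^HV_H^*(M_2)=k^*$. □

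### 5.4 Heuristics and Lossy Clustering

Our last result needs no hypothesis. A clustering of histories is *incremental* if identical extensions of clustered histories stay clustered. Under a policy that respects such a clustering, all histories in a cluster have the same continuation, or *sub-tree policy*. Define the *width* of a joint policy as the largest number of distinct sub-tree policies that one agent uses at one stage. Any incremental clustering with at most $W$ clusters per agent and stage, whatever its criterion, yields joint policies of width at most $W$.

**Theorem 8** (Unconditional lower bounds). *There are a two-agent Dec-POMDP $M_3$ and a $\delta>0$ such that:*

*(a) Every estimate of $V_h^*(M_3)$ computed in deterministic time $O(2^{\delta h})$ has error at least $h/8$ for infinitely many $h$.*

*(b) For infinitely many $h$, every joint policy of width at most $2^{\delta h}$ has value at most $V_h^*(M_3)-h/4$.*

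*Proof.* By Theorem 2, there is a set $Z$ of natural numbers such that $j\in Z$ can be verified in nondeterministic time $O(2^{3\cdot2^j})$, but not in nondeterministic time $O(2^{2^j})$. Put

$$v_h=\max\Big(\{0\}\cup\big\{\min(h-2^j,\,2^j):j\in Z\big\}\Big).$$

This is an integer sequence with increments in $\{0,1\}$. Only indices with $2^j<h$ contribute, so (C3) holds. Let $M_3$ realize $v$. At $h=2^{j+1}$,

$$v_h=h/2\ \text{ if }j\in Z,\qquad v_h\le h/4\ \text{ if }j\notin Z. \tag{5.2}$$

If (a) failed with $\delta\le1/4$, comparing the estimate with $3h/8$ would decide $Z$ in time $O(2^{2^j})$ for all large $j$. This contradicts the choice of $Z$.

If (b) failed, then for all large $j$ we would have $j\in Z$ exactly when some joint policy of width at most $2^{\delta h}$ has value above $h/4$. Such a policy is a pair of layered graphs with at most $2^{\delta h}$ nodes per layer. It can be guessed, and evaluated exactly by dynamic programming over a state and a pair of nodes. This takes time $2^{c'\delta h}\mathrm{poly}(h)$, with $c'$ independent of $\delta$. For $\delta\le1/(4c')$, the time is $O(2^{h/2})=O(2^{2^j})$, again a contradiction. □

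### 5.5 Discussion

The second agent is necessary. In a fixed POMDP, the value with at most $h$ stages to go is $O(h)$-Lipschitz in the belief. Rounding beliefs to a grid of mesh $O(\epsilon/h^2)$ therefore gives error at most $\epsilon$ in time polynomial in $h/\epsilon$ (cf. Lovejoy, 1991). By Theorem 8, with two agents even an error linear in $h$ can require exponential time.

The results also have limits. Our models are very large, and the theorems do not show that any existing benchmark is hard. Their rewards are bounded, but include large penalties. If rewards are rescaled to $[0,1]$, the errors $h/7$, $h/8$ and $h/4$ become $\epsilon h$ for a small fixed $\epsilon>0$. Finally, the lower bounds apply to infinitely many horizons, not necessarily to all.

## 6. Related Work

The closest results on Dec-POMDPs are those of Bernstein et al. (2002) and Rabinovich et al. (2003), in which the model is part of the input. To our knowledge, neither a characterization of value sequences nor a doubly exponential lower bound for a fixed model was known. On the algorithmic side, Oliehoek et al. (2013) cluster histories losslessly and expand search nodes incrementally. Koops et al. (2024) reach longer horizons with clustered sliding windows and with heuristics that periodically reveal the state. Theorems 6 and 8 show that guarantees for such methods need assumptions beyond the model being fixed.

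Peterson and Reif (1979) showed that finite team games with private information can simulate unbounded computations. Finite-state verifiers were studied by Condon and Lipton (1989) and by Feige and Shamir (1992). The idea of having two provers hold an authenticated tape comes from the latter work. Our seals use message authentication in the style of Wegman and Carter (1981), and the task resembles memory checking (Blum, Evans, Gemmell, Kannan, & Naor, 1994). Crépeau and Yang (2018) point out that a verifier can inadvertently give provers useful correlations. What Theorem 3 adds is a simulation without slowdown, in which each agent sees only noise and tampering is unprofitable at every horizon.

Section 4 draws on the theory of multi-prover proofs (Babai, Fortnow, & Lund, 1991). Checking one randomly chosen answer against a second prover is due to Fortnow, Rompel, and Sipser (1994). Verifying an encoded input is due to Babai, Fortnow, Levin, and Szegedy (1991). Checking one verifier with another is proof composition (Arora & Safra, 1998), which we use in the form developed by Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan (2006). Cook and Moshkovitz (2022) give multi-prover verifiers for NE that run in quasilinear time. Theorem 5 needs strictly linear time and finitely many states, because verification must end before the horizon does.

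Two lines of work outside planning ask similar questions. Gottesman and Irani (2013) prove hardness for a fixed set of tiling rules when only the size of the grid varies. Jones and Selman (1974) identify the spectra of first-order sentences with nondeterministic exponential time, and Hochman and Meyerovitch (2010) characterize the entropies of multidimensional shifts of finite type by a computability condition. Theorem 5 is a result of this kind for decentralized control.

## 7. Future Work

The most direct question is how small a hard model can be. Our construction inherits large constants from Theorem 1, and we do not know whether a model of the size of the standard benchmarks can be universal.

A second question concerns the reward range. A model with rewards in $[0,1]$ has a value sequence with increments in $[0,1]$, but our realization of such a sequence uses a larger range. Characterizing the value sequences for a prescribed range remains open.

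Finally, value sequences offer a way to compare subclasses, such as models with transition independence or delayed communication. A subclass whose value sequences obey an additional law is a natural target for solvers with guarantees at long horizons.

## 8. Conclusions

This article characterized the optimal values of Dec-POMDPs as a function of the horizon. Bounded increments, denominators dividing $D^h$, and nondeterministic exponential-time verification are necessary, and together they are sufficient, already for two agents. The same construction shows that a single model can require doubly exponential planning time under Hypothesis 1. Unconditionally, a single model can defeat all subexponential heuristics and incremental clusterings. The long horizons reached on some benchmarks thus reflect special structure in those benchmarks, which fixing the model does not by itself provide.

## Appendix A. Proofs

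### A.1 Proof of Lemma 1

We use the blocking argument behind linear speed-up (Hartmanis & Stearns, 1965). Represent each tape by its scanned symbol, which is kept in the control, and two lists: the visited cells to the left of the head and those to the right. A step changes the length of each list by at most one. These lengths depend only on the head movements.

The control keeps the part of each list nearest to the head in a buffer. The rest lies on a stack in blocks of $N$ symbols, each block being one stack symbol. The bottom block is marked, so the control knows when the stack is empty. At the start of a stage:

- if the buffer holds more than $2N$ symbols, its $N$ deepest symbols are pushed;
- if it holds fewer than $N$ and the stack is nonempty, one block is popped into it;
- otherwise the stack is idle.

By induction, the buffer never holds more than $3N$ symbols. After the operation it holds at least $N$ symbols or the entire list. The $N$ steps of the stage can therefore be made within the control. The operations depend only on the past lengths of the lists, so they are fixed under a steady strategy.

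Finally, embed the stack alphabet in a finite field with at least 16 elements, and let the control treat unused elements as some fixed block. □

### A.2 Proof of Lemma 3

The machine first obtains $\ell$ and $m$ in binary with a counter, in $O(\ell)$ steps. It then computes $b$, $\Lambda$, and a bound $s=O(\ell^{1/4})$ on the input length and running time of the inner verifier, and marks these lengths on its tapes. This takes $O(\ell)$ steps and depends on nothing but $\ell$.

For the first condition, it copies the explicit input, the required prefix of $\rho$, and the answer bits into a work area of $O(s)$ cells. It simulates exactly $s$ steps of the inner verifier, idling if that verifier halts early. Each simulated step uses a fixed number of complete sweeps over the work area. This takes $O(s^2)=O(\ell^{1/2})$ steps, with head movements that depend only on $\ell$. Complete scans then compare the computed addresses with $\beta_1,\ldots,\beta_{q'}$, including their padding.

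For the second condition, number positions from zero. An address then lies in the implicit input exactly when all but its last $\Lambda$ bits are zero, and those $\Lambda$ bits are the seed. For every $k$, the machine computes the bit of $\mathrm{Enc}(w)$ at the seed formed by the last $\Lambda$ bits of $\beta_k$. It compares this bit with $a'_k$ in its control, and disregards the outcome if $\beta_k$ lies outside the implicit input.

To perform one fold, it copies the vector $u$ from its fixed position in the seed to a separate tape. For each block, it moves along the block and $u$ together, accumulates the inner product in its control, writes one output bit, and rewinds $u$. A fold thus takes $O(m+b)=O(\ell)$ steps, with head movements that depend only on the lengths involved. The number of folds is the constant $q'2^dd$. □
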